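# The Limits of Learning Letter-to-Letter Class Rules From Their Composition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hua and Jardine (2021) learn a rule that changes one symbol after one symbol from its composition with an unknown lexicon, provided that the lexicon *surface-witnesses* the rule. This paper determines how far their result extends to letter-to-letter rules that change a class of symbols after an arbitrary class of triggers. We fix a map $\kappa$ giving the pattern of the change, and let the alphabet contain any number of copies of it. With surface-witnessing lexicons, semi-strong identification is possible exactly when $\kappa$ is idempotent and at most two-to-one, as when a rule sets one binary feature. Some decomposition can be computed in polynomial time from the words of at most two morphemes if $\kappa$ is idempotent, an involution, or a disjoint union of chain shifts of at most two steps. For every other $\kappa$ this task is NP-hard. We also give the complete classification under a stronger witnessing condition.

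**Keywords:** input strictly local functions, semi-strong identification, underlying representations, complexity dichotomy

## 1. Introduction

A learner of phonology hears the combined effect of two hidden functions. A lexicon $f$ maps morphemes to underlying forms, and a phonology $g$ maps underlying forms to pronunciations. Hua and Jardine (2021) give an algorithm that recovers $g$, along with a suitable lexicon, from the values of $g\circ f$ on words of at most two morphemes. They assume that $g$ is a *simplex* input strictly 2-local (ISL$_2$) function, with one target and one trigger, and that $f$ surface-witnesses $g$. They note that real processes usually affect classes of sounds, and they expect their approach to generalize.

We study this generalization for substitutions. A *class rule* applies a map $\pi$ to each symbol that follows a member of a trigger set $E$. Like a simplex function, it has only two tail functions. Nevertheless, identification can fail with three symbols, one trigger and two targets (Example 1).

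Our main results say, for every pattern of change, whether the rule can be identified and whether any decomposition can be found efficiently. We treat both surface-witnessing and a stronger condition, *overt witnessing*. The table gives some cases. Symbols with no outgoing arrow are unchanged, and the alphabet may contain many copies of the pattern.

| Pattern | Surface-witnessing | Overt witnessing |
|---|---|---|
| $a\to b$ | identifiable, polynomial | identifiable, polynomial |
| $a\to b\to c$ | not identifiable, polynomial | identifiable, polynomial |
| $a\to b\to c\to d$ | not identifiable, NP-hard | identifiable, polynomial |
| $a,a'\to b$ | not identifiable, polynomial | not identifiable, polynomial |
| $a\leftrightarrow b$ | not identifiable, polynomial | not identifiable, polynomial |
| $a,a'\to b\to c$ | not identifiable, NP-hard | not identifiable, NP-hard |
| $a\leftrightarrow b$ with $c\to d$ | not identifiable, NP-hard | not identifiable, NP-hard |

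The theoretical interest lies in where the difficulty arises. The composition is learnable by OSTIA (Oncina et al., 1993), ISL functions are learnable when their inputs are visible (Chandlee et al., 2014), and in our setting even $\pi$ can be read off the data. The lower bounds come entirely from finding the triggers. Earlier hardness results in phonology concern other tasks, such as recognition (Ristad, 1990), phonotactic ranking (Magri, 2010) and feature minimization (Chen and Hulden, 2018). The form of our classification, and the use of dual-Horn and linear constraints in its easy cases, follow Schaefer (1978).

The empirical interest is that the boundaries fall at familiar kinds of process: neutralizations, chain shifts and exchanges. We return to this in §5.1.

Section 2 fixes notation. Section 3 states the learning problems and describes what a composition reveals. Section 4 gives the algorithms and lower bounds, ending with the main theorems. Section 5 discusses their scope.

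## 2. Preliminaries

### 2.1. Strings and functions

The empty string is $\lambda$. The first and last symbols of $x\ne\lambda$ are $\mathtt{first}(x)$ and $\mathtt{last}(x)$. For a total function $g$ on strings, let $g^p(w)$ be the longest common prefix of all the strings $g(wu)$. The *tail function* $g_w$ is defined by $g(wu)=g^p(w)g_w(u)$. The function $g$ is ISL$_2$ if, for nonempty $w$, $g_w$ depends only on $\mathtt{last}(w)$.

For a bit $v$ we write $\bar v=1-v$. We identify a set $E\subseteq\Sigma$ with its indicator function and call $E(\sigma)$ the *value* of $\sigma$. For $K\subseteq\Sigma$, we write $E(K)=\{E(\sigma)\mid\sigma\in K\}$.

### 2.2. Maps on symbols

We view a map $\kappa:A\to A$ on a finite set as a graph with edges $a\to\kappa(a)$. It is *idempotent* if $\kappa^2=\kappa$, and an *involution* if $\kappa^2=\mathrm{id}$. A *merger* is a symbol with at least two preimages other than itself. An *even cycle* is a cycle of even length.

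Each connected component contains exactly one cycle, possibly a fixed point. So if there is no merger, every component is either a cycle of length at least two or a *path* $a_1\to\cdots\to a_k$, where $k\ge1$ and $a_k$ is fixed. A path is a chain shift of $k-1$ steps. For a map with no merger, $\kappa^2=\kappa$ means that all components are paths of at most two symbols, and $\kappa^3=\kappa^2$ means that all are paths of at most three.

### 2.3. Satisfiability

A CNF formula is *dual-Horn* if each clause has at most one negative literal. Dual-Horn formulas and linear systems over $\mathrm{GF}(2)$ can be solved in polynomial time, while 3-SAT is NP-complete (see Schaefer, 1978).

If a polynomial-time algorithm solves every 3-CNF formula that has exactly one solution, then NP = RP (Valiant and Vazirani, 1986). The Exponential Time Hypothesis (ETH) implies that 3-SAT on $m$ variables cannot be decided in time $2^{o(m)}$ times a polynomial (Impagliazzo and Paturi, 2001).

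## 3. Learning paradigm

### 3.1. Class rules and lexicons

**Definition 1 (Class rule)** Let $\pi:\Sigma\to\Sigma$ differ from the identity, and let $\emptyset\ne E\subseteq\Sigma$. The *class rule* $g_{\pi,E}$ maps $\lambda$ to $\lambda$ and $x_1\cdots x_n$ to $y_1\cdots y_n$, where
$$y_i=\begin{cases}\pi(x_i)&\text{if } i>1\text{ and }x_{i-1}\in E,\\ x_i&\text{otherwise.}\end{cases}$$
The rule has *type* $\kappa:A\to A$ if $\Sigma$ consists of one or more disjoint copies of $A$, on each of which $\pi$ acts as $\kappa$, and any number of further symbols fixed by $\pi$.

For instance, devoicing maps b, d, g to p, t, k, so it consists of three copies of the pattern $a\to b$.

A class rule $g$ is ISL$_2$ and satisfies $g^p=g$. It has exactly two tail functions, one after triggers and one elsewhere. The letter-to-letter simplex rules with one trigger symbol are the case in which $|E|=1$ and $\pi$ moves one symbol.

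A *lexicon* is a homomorphism $f:P^*\to\Sigma^*$, where $P$ is a finite set of morphemes. Class rules preserve length, so morphemes with $f(\rho)=\lambda$ can be recognized and set aside. We assume there are none.

Hua and Jardine call a string $x$ *opaque* if $g_x\neq g_{g^p(x)}$. For a class rule, this says that $\mathtt{last}(x)$ and $\mathtt{last}(g(x))$ have different values. We call $x$ *overt* if these two symbols are equal.

**Definition 2 (Witnessing)** The lexicon $f$ *surface-witnesses* $g$ if every symbol of $\Sigma$ begins some non-opaque $f(\rho)$ and ends some non-opaque $f(\rho')$, with $\rho,\rho'\in P$. It *overtly witnesses* $g$ if the same holds with "overt" in place of "non-opaque."

The first condition is Definition 13 of Hua and Jardine. The second implies the first, and it supplies the unchanged final symbols used in the proof of their Lemma 14. The two differ: if $b$ becomes $c$ after $a$, then $ab$ is neither opaque nor overt. We therefore classify both.

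A *target* is a pair $(f,g)$ in which $g$ is a class rule and $f$ surface-witnesses $g$. Let $\mathbb S_\kappa$ be the class of targets whose rule has type $\kappa$, over all $P$ and $\Sigma$. Let $\mathbb O_\kappa\subseteq\mathbb S_\kappa$ consist of those in which $f$ overtly witnesses $g$.

A *decomposition* of $h=g\circ f$ is any lexicon $f'$ and class rule $g'$ over $\Sigma$ with $g'\circ f'=h$. No witnessing condition is imposed on a decomposition.

**Definition 3 (Learning goals)** Consider a class of targets.

1. A learner *semi-strongly identifies* the class if every target $(f,g)$ has a finite characteristic sample $C\subseteq g\circ f$ with the following property. On each finite $D$ with $C\subseteq D\subseteq g\circ f$, the learner returns a decomposition $(f',g')$ with $f'=f$ or $g'=g$. It uses *polynomial time and data* if it runs in polynomial time and $C$ can be chosen polynomial in the size of the target.
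2. The *decomposition problem* is to find any decomposition of $g\circ f$, given its restriction to $P^{\le2}$ and the promise that $(f,g)$ is in the class.

The first goal is due to Hua and Jardine. The second uses their sufficient sample, but drops the demand to recover either function.

### 3.2. What the composition reveals

Proofs for this subsection are in the Appendix.

For a lexicon $f$ and a rule $g=g_{\pi,E}$, the *entry* of a morpheme $\rho$ is the pair
$$(y_\rho,s_\rho)=\big(g(f(\rho)),\,E(\mathtt{last}(f(\rho)))\big).$$
Let $y^{[0]}=y$, and let $y^{[1]}$ be $y$ with $\pi$ applied to its first symbol. Then $h=g\circ f$ satisfies
$$h(\rho_1\cdots\rho_n)=y_{\rho_1}\,y_{\rho_2}^{[s_{\rho_1}]}\cdots y_{\rho_n}^{[s_{\rho_{n-1}}]}.\tag{1}$$

With $\pi$ fixed, a *source* of $(y,s)$ under a set $E$ is a string $x$ with $g_{\pi,E}(x)=y$ and $E(\mathtt{last}(x))=s$. The set $E$ *fits* a list of entries if each has a source.

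A *run* on $y_1\cdots y_n$ is a sequence of bits $s_0,\dots,s_n$, called states, such that
$$s_i=E(y_i)\ \text{ if }s_{i-1}=0,\qquad s_i\in E(\pi^{-1}(y_i))\ \text{ if }s_{i-1}=1.\tag{2}$$
The entry $(y,s)$ has a source exactly when some run on $y$ leads from $0$ to $s$. Indeed, a source $x$ gives the run $s_i=E(x_i)$. Conversely, given a run, take $x_i=y_i$ after state $0$, and take a preimage of $y_i$ with value $s_i$ after state $1$.

**Lemma 4** *Let $(f,g_{\pi,E})$ be a target with composition $h$.*

1. *The map $\pi$ and all entries can be computed in polynomial time from $h$ on $P^{\le2}$.*
2. *The decompositions of $h$ are exactly the pairs $(f',g_{\pi,E'})$ in which each $f'(\rho)$ is a source of $(y_\rho,s_\rho)$ under $E'$.*
3. *Given a set $E'$ that fits, such an $f'$ can be computed in polynomial time. If $E'=E$, it can be made to satisfy the same witnessing condition as $f$.*

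**Lemma 5** *A class containing two targets with the same composition and different rules is not semi-strongly identifiable.*

**Example 1** Let $\Sigma=\{a,b,c\}$, and let $\pi$ exchange $a$ and $b$. Each column below is a morpheme.

| entry | $aa,0$ | $bb,0$ | $ab,1$ | $ba,1$ | $ac,0$ | $bc,0$ | $cc,0$ |
|---|---|---|---|---|---|---|---|
| source under $\{a\}$ | $ab$ | $bb$ | $aa$ | $ba$ | $ac$ | $bc$ | $cc$ |
| source under $\{b\}$ | $aa$ | $ba$ | $ab$ | $bb$ | $ac$ | $bc$ | $cc$ |

By (1), the two analyses have the same composition. In each row, every symbol begins and ends some source that surfaces unchanged, so both lexicons witness overtly. Thus no sample tells a learner whether the trigger is $a$ or $b$.

Following the output-suffix method of Hua and Jardine, we record the states observed with each final symbol:
$$O(\sigma)=\{s_\rho\mid \mathtt{last}(y_\rho)=\sigma\}.$$

**Lemma 6** *For every target, symbol $\sigma$ and component $K$ of $\pi$:*

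- **(O1)** $O(\sigma)\subseteq\{E(\sigma)\}\cup E(\pi^{-1}(\sigma))$.
- **(O2)** *$E(\sigma)\in O(\sigma)$, or $E(\sigma)=E(\pi(\sigma))\in O(\pi(\sigma))$. Under overt witnessing the first alternative always holds.*
- **(O3)** $E(K)=\bigcup_{\tau\in K}O(\tau)$.

## 4. Algorithms and lower bounds

By Lemma 4, identification reduces to finding the target's set $E$, and decomposition reduces to finding any set that fits. In §§4.1–4.2, $E$ denotes the target's set, and "known" means computable in polynomial time from $\pi$ and the entries.

### 4.1. Recovering the triggers

**Lemma 7** *Under surface-witnessing, $E$ is known on every component that is a path of at most two symbols. On a component that is a path $a\to b\to c$, the values of $a$ and $c$ are known. If they are equal, the value of $b$ is known too.*

**Proof** For a single symbol, use (O3). Otherwise let the path begin $a\to b$. Since $a$ has no preimage, a nonempty $O(a)$ equals $\{E(a)\}$. If $O(a)$ is empty, (O2) gives $E(a)=E(b)\in O(b)$, and then (O1) gives $O(b)=\{E(a)\}$. So $E(a)$ is known. On a path of two symbols, (O3) now determines $E(b)$.

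On a path of three symbols, $E(c)\in O(c)\subseteq\{E(b),E(c)\}$. If $O(c)$ is a singleton, it gives $E(c)$. Otherwise $E(b)\ne E(c)$, so $E(b)\in O(b)\subseteq\{E(a),E(b)\}$. Then $E(b)=E(a)$ exactly when $O(b)=\{E(a)\}$. This determines $E(b)$, and hence $E(c)$.

Finally, suppose $E(a)=E(c)=v$. By (O1) and (O2), $E(b)=\bar v$ exactly when $\bar v\in O(b)$. ■

**Lemma 8** *Under overt witnessing, if $\pi$ has no merger and no even cycle, then $E$ is known.*

**Proof** We have $E(\sigma)\in O(\sigma)$, so a singleton $O(\sigma)$ gives $E(\sigma)$. Otherwise (O1) shows that $\sigma$ has a preimage of the opposite value. As there is no merger, this is its only preimage other than itself.

We can therefore propagate values forward from any symbol whose set $O$ is a singleton. The first symbol of a path is such a symbol. Every odd cycle contains one too, since otherwise the values would alternate around it. ■

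### 4.2. Finding some decomposition

**Lemma 9** *Under surface-witnessing, if $\pi^2=\pi$, a fitting set can be found in polynomial time.*

**Proof** Each component consists of a fixed symbol $t$ and some *leaves*, which map to $t$ and have no preimages. The set $N_t=E(\pi^{-1}(t))$ is known by (O3).

For $v\in N_t$, let $r(t,v)$ be a leaf $d$ of this component with $v\in O(d)$ if there is one, and let it be $t$ otherwise. We claim that $r(t,v)$ has value $v$. In the first case this is (O1). In the second, some symbol of the component has value $v$. If that symbol is a leaf, (O2) shows that $t$ has value $v$ as well.

Introduce a variable $X_\sigma$ for each symbol, and require $X_{r(t,v)}=v$. For each entry $(y_1\cdots y_n,s)$, introduce fresh variables $s_0,\dots,s_n$, and require $s_0=0$ and $s_n=s$. For each position $i$, add:

- the clauses $s_{i-1}\vee\neg s_i\vee X_{y_i}$ and $s_{i-1}\vee s_i\vee\neg X_{y_i}$;
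- the requirement $s_{i-1}=0$, if $y_i$ is a leaf;
- the requirement $s_i=v$, if $y_i$ is fixed and $N_{y_i}=\{v\}$.

This formula is dual-Horn, and $E$ together with its runs satisfies it.

Now take any solution. If $s_{i-1}=0$, then $s_i=X_{y_i}$. If $s_{i-1}=1$, then $y_i$ is fixed and $s_i\in N_{y_i}$, so $r(y_i,s_i)$ is a preimage of $y_i$ whose $X$-value is $s_i$. Thus (2) holds and $X$ fits. ■

**Lemma 10** *A fitting set can be found in polynomial time if $\pi$ is an involution and the lexicon surface-witnesses, or if $\pi$ is a permutation and the lexicon witnesses overtly.*

**Proof** The bits $\delta_\sigma=E(\sigma)\oplus E(\pi^{-1}(\sigma))$ are known. For an involution this follows from (O3). In the overt case, $\delta_\sigma=1$ exactly when $|O(\sigma)|=2$.

Use the variables of the previous proof. For all symbols, entries and positions, impose the linear equations
$$X_\sigma\oplus X_{\pi^{-1}(\sigma)}=\delta_\sigma,\qquad s_0=0,\qquad s_i=X_{y_i}\oplus\delta_{y_i}s_{i-1},\qquad s_n=s.$$
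The target gives a solution, and every solution satisfies (2). ■

**Lemma 11** *Under surface-witnessing, if $\pi^3=\pi^2$ and $\pi$ has no merger, a fitting set can be found in polynomial time.*

**Proof** By Lemma 7, the only unknown values belong to middle symbols of paths $a\to b\to c$ with $E(a)=v$ and $E(c)=\bar v$. Here the known bit $v$ depends on the path. Keep all known values, and let the variable $z_b$ say that $b$ has value $v$.

Suppose an entry has the form $(u\sigma u',s)$, where $u\neq\lambda$ and $\sigma$ has no preimage. A run must be in state $0$ before $\sigma$, so this entry is equivalent to the two entries $(u,0)$ and $(\sigma u',s)$. Make all such splits. Every non-initial symbol now has a preimage, so every prefix of an entry has a run from $0$, whatever the variables are.

Read each entry from left to right, maintaining formulas $F_0$ and $F_1$. The formula $F_j$ says that some run on the current prefix leads from $0$ to $j$. Initially $F_0$ is true and $F_1$ is false, and $F_0\vee F_1$ is always true. Using this fact, (2) gives the following updates.

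- At an unknown middle symbol $b$: $\ F'_v=F_1\vee z_b$ and $F'_{\bar v}=F_0\wedge\neg z_b$.
- At the last symbol $c$ of its path: $\ F'_v=F_1\wedge z_b$, and $F'_{\bar v}$ is true.
- At any other symbol the transitions are known, so each new formula is $F_0$, $F_1$, true or false.

Adding a positive literal to every clause preserves dual-Horn form, as does adding a unit clause. Each step raises the maximum number of clauses and the maximum clause length by at most one. So fitting all the entries is expressed by a dual-Horn formula of polynomial size, and the target satisfies it. ■

### 4.3. Hiding the triggers

We now construct lists of entries that have many witnessing analyses. Each entry is a separate morpheme. Fix $\kappa\ne\mathrm{id}$ and $m\ge1$.

The alphabet contains two extra fixed symbols $o$ and $e$, $m$ *variable copies* of $A$, and at most two auxiliary copies. Some symbols will be *pinned* to specified values. We pin $o$ to $0$ and $e$ to $1$. The *base entries* are
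$$(\sigma o,0)\ \text{ for every }\sigma,\qquad (o\sigma,v)\ \text{ for every }\sigma\text{ pinned to }v.$$

**Lemma 12** *A set $E$ fits the base entries exactly when it respects the pins. In that case their strings are their own sources, and are overt.*

**Proof** Since $\pi^{-1}(o)=\{o\}$, reading $o$ always leads to state $E(o)$. So $(oo,0)$ forces $E(o)=0$, and then $(o\sigma,v)$ forces $E(\sigma)=v$. Conversely, if $E(o)=0$, the rule leaves both $\sigma o$ and $o\sigma$ unchanged. ■

The base entries therefore witness every symbol in initial position and every pinned symbol in final position. From now on, $E$ ranges over sets that respect the pins.

The auxiliary copies supply two special symbols.

- **Negation.** If $\kappa^2\ne\kappa$, choose in one copy a symbol $\nu$ that has a preimage and is not fixed. Pin $\nu$ to $1$ and the rest of its copy to $0$. Reading $\nu$ complements the state.
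- **Fork.** If $\kappa$ is not injective, choose in another copy a symbol $\phi$ with at least two preimages. Pin one preimage other than $\phi$ to $1$ and the rest of the copy to $0$. Reading $\phi$ leads from $0$ only to $0$, and from $1$ to either state.

The remaining task is to witness a symbol in final position without revealing its value. When $\nu$ exists, let
$$W(b)=\{(bb,0),\ (b\nu b,1)\}.$$

**Lemma 13** *$E$ fits $W(b)$ exactly when $b$ has a preimage of the opposite value. In that case one of the two entries has an overt source ending in $b$.*

**Proof** The state before the final $b$ is $E(b)$ in the first entry and $\overline{E(b)}$ in the second. So in the entry whose bit is $E(b)$, the final $b$ is read from state $0$. This entry always has a source ending in an unchanged $b$. In the other entry, the final $b$ is read from state $1$ and must lead to $\overline{E(b)}$. By (2), this is the stated condition. ■

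All variable copies receive the same one of the following gadgets.

**Gadget M.** This applies if $\kappa$ has a merger $b$, with distinct preimages $a,a'\ne b$. Pin $a$ to $1$, leave $b$ unpinned, and pin the rest of the copy to $0$. If $b$ is fixed, add the entries $(eb,0)$ and $(eb,1)$. Otherwise $\nu$ exists, and we add $W(b)$.

**Gadget X.** This applies if $\kappa$ has an even cycle and no merger. Leave that cycle unpinned, and pin the rest of the copy to $0$. Add $W(\sigma)$ for each $\sigma$ on the cycle. Call one symbol of the cycle $b$.

**Gadget C.** This applies if $\kappa$ has no merger and has distinct symbols $a\to b\to c$. Pin $a$ to $1$, leave $b$ unpinned, and pin the rest of the copy to $0$. Add $(b\nu b,1)$ and $(b\nu c,0)$.

Note that $\nu$ exists in the last two cases. Write $b_j$ for the symbol $b$ in the $j$th variable copy.

**Lemma 14** *For each gadget, $E\mapsto(E(b_1),\dots,E(b_m))$ is a bijection from the fitting sets to $\{0,1\}^m$. For every fitting set, the sources can be chosen to form a surface-witnessing lexicon. For M and X, they can be chosen to witness overtly.*

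**Proof** Given the pins, the entries of a gadget constrain only its own copy. So we consider one copy. By Lemma 12, only its unpinned symbols still need final witnesses.

*Gadget M.* The symbol $b$ has preimages of both values, so the entries fit for either value of $b$. If $b$ is fixed, then $eb$ is an overt source of $(eb,E(b))$. Otherwise apply Lemma 13.

*Gadget X.* Each symbol of the cycle has exactly one preimage. By Lemma 13, the entries fit exactly when the values alternate around the cycle. There is one alternating assignment for each value of $b$. The same lemma gives an overt witness for every symbol of the cycle.

*Gadget C.* If $E(b)=1$, the state after $b\nu$ is $0$. Both entries then fit, and the first has an overt source ending in $b$.

If $E(b)=0$, the state after $b\nu$ is $1$. The first entry has a source ending in $a$, and the second has a source ending in $b$. The latter surfaces with a final $c$, and it is non-opaque because $E(b)=E(c)=0$. ■

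### 4.4. Encoding clauses

Consider three conditions on $\kappa$.

- **(H1)** It has a merger and is not idempotent.
- **(H2)** It has no merger, has an even cycle, and is not injective.
- **(H3)** It has no merger, and has distinct symbols $a\to b\to c$ with $c$ not fixed.

**Lemma 15** *The decomposition problem is NP-hard for $\mathbb O_\kappa$ under (H1) or (H2), and for $\mathbb S_\kappa$ under any of the three conditions.*

**Proof** Let $\Phi$ be a 3-CNF formula on $z_1,\dots,z_m$. Use the construction of §4.3, and interpret $z_j$ as $E(b_j)$. Assign a word $w(\ell)$ to each literal $\ell$ as follows, where $c_j=\pi(b_j)$.

| Condition | Gadget | $w(z_j)$ | $w(\neg z_j)$ |
|---|---|---|---|
| (H1) | M | $b_j$ | $b_j\nu$ |
| (H2) | X | $\phi b_j$ | $\phi b_j\nu$ |
| (H3) | C | $b_j$ | $\nu c_j\nu$ |

We claim that, for every set that fits the entries of §4.3, these words have two properties:

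1. From state $0$, the word $w(\ell)$ leads to exactly one state, the truth value of $\ell$.
2. From state $1$, the word $w(\ell)$ can lead to state $1$.

Under (H1), $b_j$ leads from $0$ to $z_j$ and from $1$ to either state. Both properties follow.

Under (H2), $b_j$ leads from $s$ to $s\oplus z_j$. From $0$ the fork stays at $0$, which gives property 1. From $1$ it reaches both states, and $b_j$ and $\nu$ permute the states. This gives property 2.

Under (H3), the only preimage of $b_j$ has value $1$, so $b_j$ acts by $0\mapsto z_j$ and $1\mapsto1$. The only preimage of $c_j$ is $b_j$, so $c_j$ acts by $0\mapsto0$ and $1\mapsto z_j$. Hence $\nu c_j\nu$ acts by $0\mapsto\bar z_j$ and $1\mapsto1$. This proves the claim.

For each clause $\ell_1\vee\ell_2\vee\ell_3$, add the entry
$$\big(w(\ell_1)\,w(\ell_2)\,w(\ell_3),\ 1\big).$$
If all three literals are false, the state after each of the three words is $0$. Otherwise the first true literal leads to $1$, and the later words can preserve that state. So the entry fits exactly when the clause is true.

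By Lemma 14, the sets that fit the whole list now correspond bijectively to the solutions of $\Phi$. Each has a lexicon satisfying the required witnessing condition, since adding morphemes removes no witnesses.

Compute a sample on $P^{\le2}$ from $\pi$ and the entries, using (1). This takes polynomial time. If $\Phi$ is satisfiable, the sample comes from a target in the class, and by Lemma 4 every decomposition yields a solution of $\Phi$. We can therefore decide $\Phi$ by running a decomposition algorithm up to its time bound and testing the assignment it yields. ■

### 4.5. Main theorems

**Theorem 16 (Surface-witnessing)** *Fix a map $\kappa\ne\mathrm{id}$ on a finite set $A$.*

1. *If $\kappa^2=\kappa$ and $\kappa$ has no merger, then $\mathbb S_\kappa$ is semi-strongly identifiable in polynomial time and data. Otherwise no learner semi-strongly identifies it, even over one fixed alphabet of at most $3|A|+2$ symbols.*
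2. *The decomposition problem for $\mathbb S_\kappa$ is solvable in polynomial time if $\kappa^2=\kappa$, or $\kappa^2=\mathrm{id}$, or $\kappa^3=\kappa^2$ and $\kappa$ has no merger. Otherwise it is NP-hard.*

**Proof** All the listed properties pass from $\kappa$ to $\pi$.

(1) The positive part follows from Lemmas 4 and 7. The restriction of the composition to $P^{\le2}$ is a characteristic sample of polynomial size.

For the negative part, use gadget M if there is a merger. Otherwise $\kappa^2\ne\kappa$, so there are symbols $a\to b\to c$ with $a\ne b$ and $b\ne c$. Use X if $a=c$, and C if not. Lemma 14 with $m=1$ gives two targets with different rules, and by equation (1) they have the same composition. Apply Lemma 5.

(2) The algorithms are given by Lemmas 9–11, together with Lemma 4. Suppose that none of the three conditions holds. If there is a merger, we have (H1).

Otherwise $\kappa^3\neq\kappa^2$, so there is a path of at least four symbols or a cycle of length at least two. Such a path, or a cycle of length at least three, gives (H3). If neither occurs, there is a cycle of length two. Since $\kappa^2\ne\mathrm{id}$, there is then also a path of at least two symbols, so $\kappa$ is not injective and (H2) holds. Apply Lemma 15. ■

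**Theorem 17 (Overt witnessing)** *Fix a map $\kappa\ne\mathrm{id}$ on a finite set $A$.*

1. *If $\kappa$ has no merger and no even cycle, then $\mathbb O_\kappa$ is semi-strongly identifiable in polynomial time and data. Otherwise no learner semi-strongly identifies it, even over one fixed alphabet of at most $3|A|+2$ symbols.*
2. *The decomposition problem for $\mathbb O_\kappa$ is solvable in polynomial time if $\kappa$ is idempotent, is a permutation, or has neither a merger nor an even cycle. Otherwise it is NP-hard.*

**Proof** The positive part of (1) follows from Lemmas 4 and 8. The negative part follows from Lemmas 5 and 14, with gadget M or X and $m=1$.

For (2), the algorithms are given by Lemmas 8–10, together with Lemma 4. Every remaining $\kappa$ satisfies (H1) if it has a merger and (H2) if it does not. Apply Lemma 15. ■

The hardness persists when the data leave only one possible rule.

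**Corollary 18** *In every NP-hard case of Theorems 16 and 17, the following hold even when all underlying forms have length at most nine.*

1. *Unless NP = RP, no polynomial-time algorithm solves the decomposition problem on all targets whose composition determines the rule uniquely.*
2. *Under ETH, no algorithm solves it in time $2^{o(|\Sigma|)}$ times a polynomial in the sample size. Time $2^{|\Sigma|}$ times a polynomial suffices.*

**Proof** The entries in Lemma 15 have length at most nine, and $|\Sigma|\le(m+2)|A|+2$. The possible rules correspond bijectively to the solutions of $\Phi$. The lower bounds now follow from §2.3. For the upper bound, test every subset of $\Sigma$ using (2). ■

## 5. Discussion and conclusion

### 5.1. Empirical interpretation

An idempotent map with no merger consists of fixed symbols and disjoint pairs in which one member becomes the other. This is the effect of setting one binary feature. For such rules, Theorem 16 confirms Hua and Jardine's expectation, with arbitrary trigger sets and without giving features to the learner. It also shows that no other type of substitution has the same guarantee.

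Related distinctions have been studied in Optimality Theory. Magri (2018) analyzes idempotency and chain shifts, and Alderete (2008) appeals to learnability to explain the absence of purely phonological exchanges. Here the distinctions arise from the decomposition problem alone. Under surface-witnessing, that problem even separates two-step from three-step chain shifts. The reason is visible in the proofs. In Lemma 11, the symbol $c$ is its own preimage, and the constraints stay dual-Horn. Once $c$ also shifts, the word $\nu c\nu$ expresses a negative literal.

These are worst-case results, and a richer lexicon can remove the obstacle. Suppose that a target has a non-trigger $o$ with $\pi^{-1}(o)=\{o\}$, and that for every $\sigma$ some underlying form ends in $o\sigma$. The argument of Lemma 12 then shows that only the true trigger set fits, whatever $\pi$ is. Our constructions exploit the fact that a symbol can be witnessed in a context whose own status is unknown.

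### 5.2. Future work

The NP-hardness results require a growing alphabet. They also apply to learners that receive the composed transducer or may query its values, since equation (1) supplies both. They make no claim about specially chosen characteristic samples, which might encode a solution. The non-identifiability results hold over fixed alphabets and for all samples.

The classification covers substitutions with one symbol of left context and an unrestricted trigger set. It does not cover deletion and insertion, which simplex functions allow. Three further cases remain to be classified: rules with more than two tail functions, rules with longer contexts, and triggers restricted to the natural classes of a given feature system.

## References

John Alderete. Using learnability as a filter on factorial typology: A new approach to Anderson and Browne's generalization. Rutgers Optimality Archive 955, 2008.

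Jane Chandlee, Rémi Eyraud, and Jeffrey Heinz. Learning strictly local subsequential functions. *Transactions of the Association for Computational Linguistics*, 2:491–504, 2014.

Hubie Chen and Mans Hulden. The computational complexity of distinctive feature minimization in phonology. In *Proceedings of NAACL-HLT*, pages 542–547, 2018.

Wenyue Hua and Adam Jardine. Learning input strictly local functions from their composition. In *Proceedings of the Fifteenth International Conference on Grammatical Inference*, PMLR 153:47–65, 2021.

Russell Impagliazzo and Ramamohan Paturi. On the complexity of $k$-SAT. *Journal of Computer and System Sciences*, 62:367–375, 2001.

Giorgio Magri. Complexity of the acquisition of phonotactics in Optimality Theory. In *Proceedings of the 11th Meeting of ACL-SIGMORPHON*, pages 19–27, 2010.

Giorgio Magri. Idempotency in Optimality Theory. *Journal of Linguistics*, 54, 2018.

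José Oncina, Pedro García, and Enrique Vidal. Learning subsequential transducers for pattern recognition interpretation tasks. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 15:448–458, 1993.

Eric Sven Ristad. Computational structure of generative phonology and its relation to language comprehension. In *Proceedings of the 28th Annual Meeting of the ACL*, 1990.

Thomas J. Schaefer. The complexity of satisfiability problems. In *Proceedings of the Tenth ACM Symposium on Theory of Computing*, pages 216–226, 1978.

Leslie G. Valiant and Vijay V. Vazirani. NP is as easy as detecting unique solutions. *Theoretical Computer Science*, 47:85–93, 1986.

## Appendix. Proofs from Section 3.2

**Proof of Lemma 4** (1) We have $y_\rho=h(\rho)$. Class rules preserve first symbols, so every symbol begins some $y_\rho$. Since $\pi\ne\mathrm{id}$, equation (1) shows that $s_\rho=1$ exactly when $h(\rho\rho')\ne h(\rho)h(\rho')$ for some $\rho'$.

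Some $\rho$ has $s_\rho=1$, because $E$ is nonempty and every symbol ends an underlying form. For this $\rho$, and any $\rho'$ with $\mathtt{first}(y_{\rho'})=\sigma$, the symbol following $y_\rho$ in $h(\rho\rho')$ is $\pi(\sigma)$.

(2) Let $(f',g_{\pi',E'})$ be a decomposition, with entries $(y'_\rho,s'_\rho)$. Then $y'_\rho=h(\rho)=y_\rho$, so every symbol begins some $y'_\rho$. As $\pi'\neq\mathrm{id}$, the test in part (1) also computes $s'_\rho$, and hence $s'_\rho=s_\rho$. The procedure that reads off $\pi$ then also reads off $\pi'$, so $\pi'=\pi$. Conversely, equal maps and equal entries give equal compositions by equation (1).

(3) Dynamic programming over (2) finds a source of each entry. It can also find a source with a prescribed last symbol, when one exists. Now let $E'=E$.

For overt witnessing, choose an overt source whenever there is one. Every morpheme that is overt under $f$ remains overt, with the same first and last symbols.

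For surface-witnessing, note that a source of $(y,s)$ begins with $\mathtt{first}(y)$, and is non-opaque exactly when $s=E(\mathtt{last}(y))$. Neither fact depends on the choice of source, so the condition on first symbols holds automatically. For last symbols, join $\sigma$ to each morpheme whose entry has a non-opaque source ending in $\sigma$. The lexicon $f$ shows that this bipartite graph has a matching covering $\Sigma$. Compute such a matching in polynomial time and choose the sources accordingly. ■

**Proof of Lemma 5** Let the targets be $(f_1,g_1)$ and $(f_2,g_2)$, and suppose that a learner identifies both. Give it the union of their characteristic samples, and let $(f',g')$ be its output.

Suppose $f'=f_1$. By Lemma 4, the rules $g'$ and $g_1$ use the same map $\pi$, and their trigger sets agree on every symbol $\mathtt{last}(f_1(\rho))$. These symbols exhaust $\Sigma$, so $g'=g_1$. Thus either alternative in Definition 3 gives $g'=g_1$. The same argument gives $g'=g_2$, a contradiction. ■

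**Proof of Lemma 6** If $y_\rho$ ends in $\sigma$, then $f(\rho)$ ends in $\sigma$ or in a preimage of $\sigma$. This gives (O1).

For (O2), take a non-opaque $f(\rho)$ ending in $\sigma$, so that $s_\rho=E(\sigma)$. If $y_\rho$ ends in $\sigma$, the first alternative holds, and under overt witnessing we can always choose $\rho$ in this way. Otherwise $y_\rho$ ends in $\pi(\sigma)$, and non-opacity gives the second alternative.

A component is closed under images and preimages, so (O1) and (O2) give the two inclusions of (O3). ■
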